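\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{Noisy DPC by Rejection Sampling:\\ An Elementary Proof of Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a channel with input power constraint $P$, white Gaussian
interference of power $Q$ and independent white Gaussian noise of power
$N_0$. The transmitter (noncausally) and the receiver observe the
interference through independent white Gaussian noises of powers $N_1$
and $N_2$. Peng and Rajan showed that the capacity is
$\frac12\log(1+\frac{P}{\mu Q+N_0})$, where $1/\mu=1+Q/N_1+Q/N_2$. We
give a short, self-contained proof of this theorem. Each message owns a
list of points drawn uniformly from a cube. The encoder takes the first
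point on its list that falls in one ball, and the decoder takes the
first point on any list that falls in a smaller ball. The probability
that a wrong list interferes is at most the number of messages times the
ratio of the two volumes. No earlier coding theorem is invoked, and the
proof needs no joint typicality, good lattices or Poisson processes.
\end{abstract}

\section{INTRODUCTION}

Consider $n$ uses of the additive channel
\begin{equation}
\bv{Y}=\bv{X}+\bv{S}+\bv{Z}_0, \label{eq:chan}
\end{equation}
where the input $\bv{X}$ has power at most $P$, and the interference
$\bv{S}$ and the noise $\bv{Z}_0$ are independent white Gaussian
sequences of powers $Q$ and $N_0$. Each terminal sees the whole of
$\bv{S}$ through its own independent white Gaussian noise. The main
theorem of Peng and Rajan~\cite[Theorem~1]{PR} states that the capacity
is $C(P/(\mu Q+N_0))$. Here $C(x)=\frac12\log_2(1+x)$, and $\mu Q$ is
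the variance of $\bv{S}$ per symbol given both observations.

This theorem contains Costa's dirty paper coding (DPC)
theorem~\cite{Costa}, and a linear change of variables reduces it to
that case. A proof that stops at the reduction therefore leaves out the
hard part, which is the construction of a dirty paper code.

We prove the theorem in full, including that construction. The idea is
to let the encoder search for as long as it needs. If each candidate
codeword meets the power constraint with probability $p$, the search
takes $1/p$ steps on average. In each step, a candidate belonging to a
wrong message deceives the decoder with probability at most
$p(\rho/r)^n$, where $r$ and $\rho$ are the radii of the encoder's and
the decoder's tests. The factor $p$ cancels, and the ratio that remains
gives the capacity. The cognitive channel application in~\cite{PR} is a
separate result and is not treated here.

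\section{Noisy Dirty Paper Coding}

\subsection{System Model}
The message $W$ is uniform on $\{1,\ldots,K\}$, and the rate is
$\frac1n\log K$, with logarithms to base~2. The transmitter observes
$\bv{M}_1=\bv{S}+\bv{Z}_1$ and the receiver observes
$\bv{M}_2=\bv{S}+\bv{Z}_2$. Here
$\bv{S}\sim\mathcal{N}(0,Q\bv{I}_n)$ and
$\bv{Z}_i\sim\mathcal{N}(0,N_i\bv{I}_n)$ for $i=0,1,2$, and
$W,\bv{S},\bv{Z}_0,\bv{Z}_1,\bv{Z}_2$ are independent. The value
$N_i=\infty$, for $i=1$ or $2$, means that $\bv{M}_i$ is absent.

A code is a pair of measurable maps. The encoder maps $(W,\bv{M}_1)$ to
a vector $\bv{X}$ with $\|\bv{X}\|^2\le nP$, and the decoder maps
$(\bv{Y},\bv{M}_2)$ to an estimate $\hat W$. The capacity is the
supremum of the rates at which $P_e=\Pr(\hat W\ne W)$ can be made to
vanish as $n\to\infty$.

\subsection{Related Work}
The proof in~\cite{PR} (see also~\cite{PR08}) follows
Costa~\cite{Costa} and Gel'fand and Pinsker~\cite{GP}. It bins a
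Gaussian codebook, encodes and decodes by joint typicality, evaluates
covariance determinants and optimizes a coefficient. The determinants
can be avoided by splitting $\bv{S}$ into its linear estimate and an
independent error. This standard step appears, for an observation at the
transmitter, in Bandemer, Tian and Shamai~\cite{BTS}. We use it too.

Costa's theorem then remains to be proved. Proofs with spherical
codebooks~\cite{CL,Scarlett} need estimates on the sphere and control of
the norm of the interference. The proof of Erez, Shamai and
Zamir~\cite{ESZ} needs lattices that are good quantizers; see~\cite{OE}
for a simplified existence proof. Li and El Gamal~\cite{LE} derive the
Gel'fand--Pinsker rate for discrete channels from the strong functional
representation lemma and the channel coding theorem.

The shortest earlier route that we know, and the closest to ours, is
that of Li and Anantharam~\cite[Theorem~2]{LA}. Their encoder and
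decoder each select the first point of a shared Poisson process under a
different reweighting, which removes the need to choose a bin size. To
reach Costa's theorem this way, one proves their Poisson matching lemma,
inserts Costa's auxiliary variable, evaluates two information densities
and accounts for the power constraint.

We take from~\cite{LA} the principle that both terminals prefer early
entries of an unbounded codebook. The encoder is ordinary rejection
sampling, a variant of which is used for channel simulation
in~\cite{HJMR}. The scaling $\alpha$ below is Costa's, its combination
with a modulo operation comes from~\cite{ESZ}, and reading capacity as a
ratio of volumes goes back to Shannon~\cite{Shannon}. Our contribution
is to combine these ideas so that none of their supporting theory is
needed. With an independent list for each message, the matching lemma is
replaced by one union bound. With uniform points, the information
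densities are replaced by a ratio of radii. The power constraint is the
encoder's stopping rule, so it holds automatically.

\subsection{Channel Capacity}\label{sec:cap}
\begin{thm}[Peng and Rajan~\cite{PR}]\label{thm:main}
In the model above, let $P,Q,N_0>0$ and $N_1,N_2\in[0,\infty]$. The
capacity is $C(P/N)$, where
\[
N=\mu Q+N_0,\qquad \mu=\Big(1+\frac{Q}{N_1}+\frac{Q}{N_2}\Big)^{-1},
\]
and $\mu=0$ if $N_1=0$ or $N_2=0$.
\end{thm}

\emph{Remark:} The codes we obtain are deterministic and meet the power
constraint for every message and observation. The outer bound needs only
$\Ex\|\bv{X}\|^2\le nP$, so the theorem holds under either reading of
the constraint.

\emph{Proof:} We first separate the part of $\bv{S}$ that neither
terminal sees. For $0<N_1,N_2<\infty$, put $a=\mu Q/N_1$ and
$b=\mu Q/N_2$. Since $\mu+a+b=1$,
\[
\bv{V}:=\bv{S}-a\bv{M}_1-b\bv{M}_2=\mu\bv{S}-a\bv{Z}_1-b\bv{Z}_2 .
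\]
In each coordinate, $\mathrm{Cov}(V,M_1)=\mu Q-aN_1=0$ and
$\mathrm{Cov}(V,M_2)=\mu Q-bN_2=0$. Hence
$\mathrm{Var}(V)=\mathrm{Cov}(V,S)=\mu Q$, and by joint Gaussianity
$\bv{V}$ is independent of $(\bv{M}_1,\bv{M}_2)$. If an observation is
absent, drop its terms. If one is exact, give it coefficient $1$ and the
other $0$, so that $\bv{V}=0$.

In all cases, with $\bv{T}=a\bv{M}_1$ and $\bv{Z}=\bv{V}+\bv{Z}_0$,
\begin{equation}
\bv{Y}':=\bv{Y}-b\bv{M}_2=\bv{X}+\bv{T}+\bv{Z}. \label{eq:red}
\end{equation}
The transmitter knows $\bv{T}$, the receiver knows $\bv{Y}'$, and
$\bv{Z}\sim\mathcal{N}(0,N\bv{I}_n)$ is independent of
$(W,\bv{M}_1,\bv{M}_2)$.

The outer bound is now the usual one. We use Fano's inequality and the
bound $h(\bv{A})\le\frac n2\log(2\pi e s)$ for a random vector in
$\mathbb{R}^n$ with $\Ex\|\bv{A}\|^2\le ns$~\cite{CT}. For any code,
\begin{align*}
(1-P_e)\log K-1&\le I(W;\bv{Y},\bv{M}_1,\bv{M}_2)\\
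&=I(W;\bv{X}+\bv{Z}\mid\bv{M}_1,\bv{M}_2)\\
&\le h(\bv{X}+\bv{Z})-h(\bv{Z})\le nC(P/N).
\end{align*}
The equality uses~(\ref{eq:red}) and the independence of $W$ from the
observations. The last line holds because $\bv{X}$ is a function of
$(W,\bv{M}_1)$, and $\bv{Z}$ is independent of $(W,\bv{M}_1,\bv{M}_2)$;
in particular $\Ex\|\bv{X}+\bv{Z}\|^2\le n(P+N)$. Thus no rate above
$C(P/N)$ is achievable.

\subsection{Achievability of Capacity}\label{sec:ach}
Fix $0<R<C(P/N)$ and let $K=\lceil 2^{nR}\rceil$. Choose $\delta>0$ with
$R+\frac12\log(1+\delta)<C(P/N)$, and set
\begin{gather*}
\alpha=\frac{P}{P+N},\qquad
D=(1-\alpha)^2P+\alpha^2N=\frac{PN}{P+N},\\
r=\sqrt{nP},\qquad \rho=\sqrt{n(1+\delta)D}.
\end{gather*}

Write $[\bv{x}]$ for the reduction of $\bv{x}$, coordinate by coordinate
modulo $2r$, into the cube $[-r,r)^n$. Clearly
$\|[\bv{x}]\|\le\|\bv{x}\|$. Let $p>0$ be the fraction of the cube
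occupied by its inscribed ball, which has radius $r$. If $\bv{U}$ is
uniform on the cube, then so is $[\bv{U}-\bv{t}]$ for every fixed
$\bv{t}$. Since volume scales as the $n$th power of the radius,
\begin{equation}
\Pr\big(\|[\bv{U}-\bv{t}]\|\le s\big)\le p\,(s/r)^n
\quad\text{for all } s>0, \label{eq:vol}
\end{equation}
with equality for $s=r$.

\smallskip
\emph{Random codebook generation:}

Give each message $w$ an infinite list
$\bv{U}_{w,1},\bv{U}_{w,2},\ldots$ All entries are uniform on the cube,
and are independent of each other, of $W$ and of the channel.

\smallskip
\emph{Encoding:}

Let $J$ be the first index $j$ with
$\|[\bv{U}_{W,j}-\alpha\bv{T}]\|\le r$, and send
\[
\bv{X}=[\bv{U}_{W,J}-\alpha\bv{T}].
\]
If there is no such index, send $0$. Thus $\|\bv{X}\|^2\le nP$ always.

\smallskip
\emph{Decoding:}

Say that $(w,j)$ \emph{passes} if
$\|[\bv{U}_{w,j}-\alpha\bv{Y}']\|\le\rho$. Test the first entry of every
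list, then the second entry of every list, and so on. Output the message
$w$ of the first pair that passes, or $1$ if none does.

\smallskip
\emph{Proof of achievability:}

Probabilities below include the choice of codebook. Given $(W,\bv{T})$,
the index $J$ is geometric with parameter $p$, by~(\ref{eq:vol}). So $J$
is almost surely finite and $\Ex J=1/p$. The decoder is correct unless
one of the following occurs:
\begin{align*}
\mathcal{E}_1&:\ (W,J)\text{ does not pass};\\
\mathcal{E}_2&:\ \text{some }(w,j)\text{ with }w\ne W,\ j\le J
\text{ passes}.
\end{align*}

1) Modulo $2r$ we have $\bv{U}_{W,J}\equiv\bv{X}+\alpha\bv{T}$, so
by~(\ref{eq:red}) the interference cancels:
\[
[\bv{U}_{W,J}-\alpha\bv{Y}']=[(1-\alpha)\bv{X}-\alpha\bv{Z}].
\]
The squared norm of this vector, divided by $n$, is at most
\begin{equation}
(1-\alpha)^2P+\alpha^2\frac{\|\bv{Z}\|^2}{n}
-2\alpha(1-\alpha)\frac{\langle\bv{X},\bv{Z}\rangle}{n}.
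\label{eq:norm}
\end{equation}
By the law of large numbers, $\|\bv{Z}\|^2/n\to N$ in probability. Since
$\bv{Z}$ is independent of $\bv{X}$, we have
$\Ex(\langle\bv{X},\bv{Z}\rangle/n)^2\le PN/n\to0$.
Hence~(\ref{eq:norm}) tends in probability to $D$. As
$\rho^2/n=(1+\delta)D$, it follows that $\Pr(\mathcal{E}_1)\to0$.

2) Given $W$, the pair $(J,\bv{Y}')$ is a function of the list of $W$
and of $(\bv{T},\bv{Z})$, so it is independent of the other $K-1$ lists.
Given $(W,J,\bv{Y}')$, each of the $(K-1)J$ pairs in $\mathcal{E}_2$
therefore passes with probability at most $p(\rho/r)^n$,
by~(\ref{eq:vol}). The union bound gives
\begin{align*}
\Pr(\mathcal{E}_2)&\le(K-1)\,\Ex J\cdot p\,(\rho/r)^n
=(K-1)(\rho/r)^n\\
&\le 2^{nR}\Big(\frac{(1+\delta)N}{P+N}\Big)^{n/2},
\end{align*}
which tends to $0$ by the choice of $\delta$.

For each $n$, some fixed codebook does at least as well as the average.
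Hence $R$ is achievable, and Theorem~\ref{thm:main} is proved.
$\hfill\square$

\smallskip
\emph{Remark:} Scalar modulo precoding normally incurs a shaping loss,
because its input fills a cube. Here the input fills the inscribed ball.
The cube affects only the length $1/p$ of the search, which cancels.

The infinite lists are only a convenience. Cutting each list after $L$
entries adds at most $\Pr(J>L)=(1-p)^L$ to the error bound, and this is
at most $e^{-n}$ once $L\ge n/p$. Also, discarding the worse half of the
messages makes the maximal error probability over messages vanish, at
the same asymptotic rate.

\subsection{Special cases}
\underline{Observation at one terminal:}
If only $\bv{M}_i$ is present, then $\mu Q=QN_i/(Q+N_i)$, whichever
terminal holds it. The choice $N_1=0$, $N_2=\infty$ gives Costa's
theorem, which has thus been proved along the way.

\underline{Several observations:}
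Suppose that $\bv{M}_i=\bv{S}+\bv{Z}_i$, $i=1,\ldots,k$, have
independent white Gaussian noises of powers $0<N_i<\infty$, and that
each is held by one of the terminals. Put $1/\mu=1+\sum_{i=1}^kQ/N_i$
and $a_i=\mu Q/N_i$. As in Sec.~\ref{sec:cap}, the vector
$\bv{S}-\sum_ia_i\bv{M}_i$ has power $\mu Q$, and its covariance with
$\bv{M}_i$ is $\mu Q-a_iN_i=0$ in each coordinate. Let $\bv{T}$ be the
transmitter's part of the sum, and let the receiver subtract its own
part. This gives~(\ref{eq:red}) again, so the capacity is
$C(P/(\mu Q+N_0))$, as stated in~\cite{PR}.

\underline{No channel noise:}
The proof uses $N_0>0$ only through $N>0$, so it also covers $N_0=0$
when $\mu>0$. If $N=0$, take $\alpha=1$ and $\rho=2^{-R-1}r$. Then
$\mathcal{E}_1$ has probability zero and $\Pr(\mathcal{E}_2)\le2^{-n}$
for every $R$. The capacity is infinite, in agreement with the formula.

\underline{Non-Gaussian known interference:}
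Sec.~\ref{sec:ach} never uses the distribution of $\bv{T}$. Every rate
below $C(P/N)$ is therefore achievable on the channel~(\ref{eq:red}) for
any random vector $\bv{T}$ that is known to the encoder and independent
of $(W,\bv{Z})$. The fixed codebook may depend on the law of $\bv{T}$.
Extensions of this kind are known~\cite{CL,ESZ}; here no further
argument is required.

\end{document}
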